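# Any-Variate Transformers and the Price of Causality

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large a time series transformer must be in order to use $d$ covariates. The answer depends on the number $W$ of time steps whose tokens may attend to the newest observation. A causal decoder has $W=1$, while in an encoder such as MOIRAI, $W$ is the whole context. For depth $L$ and width $D$, the threshold is $WLD^2\asymp d$, up to one logarithmic factor. Above it, a softmax transformer forecasts every well-conditioned Gaussian vector autoregression almost optimally from $O(d)$ observations. In particular, one encoder of constant size works for all $d$. Below it, on a generic rotation of any well-conditioned short-memory Gaussian process, no transformer with bounded mean-square input sensitivity improves appreciably on a channel-independent linear filter. The lower bound holds at every depth. It allows feed-forward blocks of unlimited size and weights chosen with full knowledge of the process.

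## 1. Introduction

A time series foundation model has a fixed size, but the datasets it receives do not. MOIRAI (Woo et al., 2024) addresses this by giving each variate its own tokens, so that any number of covariates can be supplied. Whether a model of fixed size can also *use* any number of covariates is a separate question.

Wu et al. (2025) began the theory of this design. They construct an any-variate transformer that fits an autoregression in context. For lag $p$, context length $T$ and at most $d_{\max}$ covariates, their construction needs width at least $(p+1)d_{\max}+T+2$. The model thus grows with the number of covariates, and it was not known whether this is necessary.

The architecture has since split in two. MOIRAI and Chronos-2 (Ansari et al., 2025) are encoders. Timer-XL (Liu et al., 2024) and Toto (Cohen et al., 2024) are multivariate decoders, which can cache the past instead of recomputing it. We show that the question has opposite answers for the two designs, and we find the law that connects them.

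We make three contributions.

- **One encoder serves every number of covariates.** A single set of weights, with softmax attention, width $O(p)$ and no variate identifiers, forecasts all $d$ variates almost optimally for every $d$ (Theorem 3.1).

- **Small decoders collapse to channel independence.** This is our main result (Theorem 4.2). If $WLD^2\ll d/\log d$, then on a generically rotated Gaussian process a transformer of bounded sensitivity can do essentially no better than apply one scalar linear filter to each variate separately. There are first-order autoregressions on which a constant-size encoder explains 99% of the variance and every such decoder explains $o(1)$.

- **The threshold is tight.** Near-optimal forecasting is possible as soon as $WLD^2\ge Cd$, with $L$ and $D$ above a constant (Theorem 3.2). Recomputation, depth and squared width are therefore interchangeable. A constant-depth decoder needs width $\tilde\Theta(\sqrt d)$.

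The lower bound does not follow from counting operations or memory. One decoding step already spends more than $d^2$ operations on attention, and the cache is large enough to hold the whole coefficient matrix. We count input–output Jacobians instead. Whatever the cache contains, it enters the Jacobian through only $O(D^2)$ numbers per new token and layer.

**Organization.** The models and data are defined in Section 2. Section 3 gives the constructions, Section 4 the lower bounds, and Section 5 the limitations. Related works and all proofs are in the supplementary material.

**Notations.** We write $[n]=\{1,\dots,n\}$. The Euclidean and operator norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. Constants $C$ may change from line to line and depend only on the data parameters $p,\kappa,\rho$ defined below. A subscript marks any further dependence.

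## 2. Problem Setup

### 2.1 Transformers

The input is $x_{1:T}=(x_1,\dots,x_T)$ with $x_t=(x_t^1,\dots,x_t^d)\in\mathbb R^d$. There are $N=dT$ tokens $a=(j,t)$. Token $a$ starts in the state $h_a=(x_t^j,\pi_a)\in\mathbb R^D$, where the *position vector* $\pi_a$ does not depend on the input.

**Definition 2.1 (Any-variate attention with window $W$).** Let $W\in[T]$. Token $(j,t)$ *sees* token $(j',t')$ if $t'\le t$ or $t>T-W$. Given queries $q_a$, keys $k_a$, values $v_a$ and biases $u^1,u^2\in\mathbb R$, a head outputs
$$
o_a=\sum_{b\text{ seen by }a}P_{ab}v_b,\qquad
P_{ab}=\exp\big(\langle q_a,k_b\rangle+u_{ab}-\lambda_a\big).
$$
Here $u_{ab}=u^1$ if $a$ and $b$ belong to the same variate, and $u_{ab}=u^2$ otherwise. The number $\lambda_a$ makes the weights sum to one. The dimensions of the heads in a layer sum to at most $D$.

The case $W=T$ is an *encoder* and the case $W=1$ is a *decoder*. In general, the first $T-W$ steps are processed causally and can be cached.

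**Definition 2.2 (Any-variate transformer).** In each of $L$ layers, queries, keys and values are linear functions of $h_a$, and a linear function of the head outputs is added to $h_a$. The layer then applies the gated MLP
$$
h_a\leftarrow h_a+F_3\big(\mathrm{SiLU}(F_1h_a)\odot F_2h_a\big),\qquad \mathrm{SiLU}(y)=\frac{y}{1+e^{-y}},
$$
with at most $4D$ hidden units. All tokens share the weights. The forecast $f_j(x_{1:T})$ of $x^j_{T+1}$ is the first coordinate of the final state of token $(j,T)$.

Our constructions use this model. Our lower bounds hold for a much larger one.

**Definition 2.3 (Generalized transformer).** In layer $\ell$, the queries, keys and values of token $a$ are given by $\Phi_{\ell,a}(h_a)$, and its new state is $\Psi_{\ell,a}(h_a,\text{head outputs at }a)$. The maps $\Phi_{\ell,a}$ and $\Psi_{\ell,a}$ are arbitrary $C^1$ functions and may differ from token to token. Each head may also be restricted to tokens of the same variate, or to tokens of the same time step.

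This class includes rotary embeddings, smooth normalization layers, smooth MLPs of any size, and alternating time and variate attention.

### 2.2 Data Generation

**Definition 2.4 (Regular process).** Fix $\kappa\ge1$ and $\rho\in(0,1)$. A centered stationary Gaussian process in $\mathbb R^d$, with $\Gamma(i)=\mathbb E\,x_{t+i}x_t^\top$, is *regular* if
$$
\|\Gamma(i)\|\le\kappa\rho^{|i|}\ \text{ for all } i,\qquad \operatorname{Cov}(x_{1:n})\succeq\kappa^{-1}I\ \text{ for all } n .
$$

The first condition gives $\operatorname{Cov}(x_{1:n})\preceq\beta I$, where $\beta=\kappa(1+\rho)/(1-\rho)$. The process is $\mathtt{AR}_d(p)$ if
$$
x_{t+1}=A_1x_t+\dots+A_px_{t-p+1}+\epsilon_{t+1},\tag{1}
$$
with $\epsilon_{t+1}$ independent of the past.

For example, a stationary Gaussian $\mathtt{AR}_d(1)$ process with $\|A_1\|\le\rho$ and noise covariance $\sigma^2I$ is regular, with $\kappa$ independent of $d$. Indeed, $\|\Gamma(i)\|\le\sigma^2\rho^{|i|}/(1-\rho^2)$. Also, the map $x_{1:n}\mapsto(x_1,\epsilon_2,\dots,\epsilon_n)$ has norm at most 2, so $\operatorname{Cov}(x_{1:n})\succeq\sigma^2I/4$.

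**Forecasting risk.** For a forecaster $f$, let
$$
\mathcal R(f)=\tfrac1d\,\mathbb E\|x_{T+1}-f(x_{1:T})\|^2 .
$$
We compare it with two benchmarks. The first, $\mathcal R_{\rm opt}$, is the minimum over all measurable $f$. The second, $\mathcal R_{\rm CI}$, is the minimum over *channel-independent linear filters*
$$
x_{1:T}\mapsto\sum_{i=0}^{T-1}c_i\,x_{T-i},\qquad c_i\in\mathbb R .
$$
We denote the best such filter by $f_{\rm CI}$. It forecasts each variate from that variate's own past, like the linear baselines of Zeng et al. (2023).

**Definition 2.5 (Sensitivity and range).** Fix a law for the input, and let $J_t=\partial f/\partial x_t\in\mathbb R^{d\times d}$. The *sensitivity* of $f$ is
$$
\Lambda=\max_{t\in[T]}\big(\tfrac1d\,\mathbb E\|J_t\|_F^2\big)^{1/2}.
$$
A transformer has *range* $B\in\{1,2,\dots\}$ if the following holds with probability at least $1-1/d$: all entries of its queries, keys and values, and of the Jacobians of the maps $\Phi_{\ell,a},\Psi_{\ell,a}$ along the forward pass, have absolute value at most $e^B$. We put $\zeta=\log(dTLDB)$.

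Sensitivity is the average factor by which the forecast amplifies small independent errors in one observation. It places no constraint on individual layers. The optimal forecaster of a regular autoregression has $\Lambda=\max_i\|A_i\|\le C$. The range enters our bounds only through $\log B$, so internal quantities may be as large as $\exp(\mathrm{poly}(d))$.

## 3. Approximation

Like Wu et al. (2025), we implement gradient descent on the least squares loss. Stack $z_t=(x_t;\dots;x_{t-p+1})\in\mathbb R^{pd}$. For $n\le T-p$, let
$$
\hat\Sigma=\frac1n\sum_{t=T-n+1}^Tz_{t-1}z_{t-1}^\top,\qquad \hat H=\frac1n\sum_{t=T-n+1}^Tx_tz_{t-1}^\top .
$$
After $K$ steps of size $1/\beta$ from zero, the fitted coefficients and the forecast are
$$
\hat A_K=\beta^{-1}\hat H\sum_{i=0}^{K-1}(I-\hat\Sigma/\beta)^i,\qquad f_K=\hat A_Kz_T .
$$
The matrix $\hat A_K$ has $pd^2$ entries, but it never has to be formed, because
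$$
f_K=\hat Hy_K,\qquad y_0=0,\qquad y_{i+1}=y_i+\beta^{-1}(z_T-\hat\Sigma y_i).\tag{2}
$$

### 3.1 Warm Up: One Encoder for All Dimensions

The iterate in (2) has $p$ coordinates per variate. Multiplying it by $\hat\Sigma$ takes one sum across variates and one sum across time, and any-variate attention provides both.

**Theorem 3.1 (Dimension-Free Encoder).** Fix $p,\kappa,\rho$ and $K\ge1$. There is one set of weights for an any-variate encoder of width $O(p)$ and depth $O(p+K)$ with the following property. For every $d\ge1$ and $T\ge d+p$, there are position vectors, independent of the variate, such that on every regular $\mathtt{AR}_d(p)$ process
$$
\mathcal R(f)\le\mathcal R_{\rm opt}+Ce^{-K/C}+C_K\frac dT .
$$
The sensitivity is at most $C_K$ and the range is at most $C_K\log(dT)$.

The proof is in Appendix D.3. The construction sends $z_T$ back to every past time step, which a decoder cannot do.

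### 3.2 Approximation Error with an Arbitrary Window

**Theorem 3.2 (Forecasting above the Threshold).** Fix $p,\kappa,\rho$ and $\delta>0$. There is a constant $C_0$ such that the following holds. Suppose that
$$
T\ge C_0d,\qquad W\in[T],\qquad L,D\ge C_0,\qquad WLD^2\ge C_0d .
$$
Then there is an any-variate transformer with window $W$, depth $L$ and width $D$ that satisfies
$$
\mathcal R(f)\le\mathcal R_{\rm opt}+\delta
$$
on every regular $\mathtt{AR}_d(p)$ process. Its sensitivity is at most $C_0$ and its range is at most $C_0d\log(dT)$.

The proof is in Appendix D.4. In a constant number of layers, each of the $Wd$ tokens in the window multiplies a vector by a block of about $D\times D$ data entries. About $d^2$ entries must be covered, which gives the condition $Wd\cdot L\cdot D^2\gtrsim d^2$.

## 4. Lower Bounds

We now show that no other use of attention is substantially more efficient. Throughout this section $d\ge3$, and all forecasters have finite sensitivity.

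### 4.1 Jacobians of Cached Transformers

**Lemma 4.1 (Few Jacobian Directions).** For all $d,T,L,D,B$ and $s\in[T]$, there is a finite set $\mathcal N$ of $d\times d$ matrices of Frobenius norm at most 2, with
$$
\log|\mathcal N|\le C\,sdLD^2\zeta,
$$
that has the following property. Take any generalized transformer of depth $L$, width $D$ and window $W\le s$, any $t>T-s$, and any input at which the bound $e^B$ of Definition 2.5 holds. Then $J_t/(1+\|J_t\|_F)$ is within Frobenius distance $1/d$ of $\mathcal N$.

The proof is in Appendix D.5. The set $\mathcal N$ depends neither on the weights nor on the contents of the cache. When $\log|\mathcal N|\ll d^2$, a random matrix is nearly orthogonal to all of $\mathcal N$. It is then nearly orthogonal to the Jacobians of all transformers of that size at once.

### 4.2 Collapse to Channel Independence

**Theorem 4.2 (Forecasting below the Threshold).** Let $(\tilde x_t)$ be any regular process in $\mathbb R^d$, and let $T\ge1$. Put $x_t=U\tilde x_t$, where $U$ is uniform on $SO(d)$. With probability at least $1-e^{-d}$ over $U$, every generalized transformer $f$ satisfies
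$$
\Big|\mathcal R(f)-\mathcal R_{\rm CI}-\tfrac1d\,\mathbb E\|f-f_{\rm CI}\|^2\Big|\le C(1+\Lambda)\sqrt{\frac{WLD^2\,\zeta}{d}} .\tag{3}
$$
Here $W,L,D,\Lambda,B$ are the window, depth, width, sensitivity and range of $f$. Expectations are taken with $U$ fixed, and $f$ may depend on $U$.

The proof is in Appendix D.6. When the right side is small, (3) has two consequences. The transformer cannot beat the channel-independent filter appreciably, and it can match that filter only by computing nearly the same function. The obstruction is not statistical, since $f$ may be built with knowledge of the process.

**Remark 4.3 (The role of sensitivity).** For a decoder of fixed size, (3) gives collapse whenever $\Lambda=o(\sqrt{d/\zeta})$. The constructions of Section 3 have $\Lambda=O(1)$. Some restriction of this kind is needed for generalized transformers. With steep smooth staircases, the last $d$ tokens can write their quantized inputs into disjoint digits of one real number. A single head can add these numbers, and an unrestricted map $\Psi$ can then decode all of $x_T$.

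The phenomenon does not rely on rotation invariance. The next result allows any fixed sparsity pattern and needs no stability assumption.

**Proposition 4.4 (Independent Coefficients).** Consider (1) with $\epsilon_t\sim N(0,I)$ and $x_t=0$ for $t\le0$. Let the entries of $A_1$ be independent, centered and bounded by $\alpha$ in absolute value. With probability at least $1-e^{-d}$ over $A_1$, for all $A_2,\dots,A_p$ and every generalized transformer,
$$
\mathcal R(f)-\mathcal R_{\rm opt}\ge\frac{\|A_1\|_F^2}{d}-C(1+\Lambda)\,\alpha\sqrt{WLD^2\zeta}.
$$

Suppose that each variate is driven by $m$ others, with coefficients $\pm c/\sqrt m$ of random sign. A model with $\Lambda=O(1)$ and $WLD^2\zeta=o(m)$ then has excess risk at least $c^2-o(1)$. This is the entire contribution of the newest innovation.

### 4.3 Example: Rotating $\mathtt{AR}(1)$

Let $\Pi$ be the cyclic shift of the $d$ coordinates, and consider the stationary process
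$$
x_{t+1}=\rho\,U\Pi U^\top x_t+\epsilon_{t+1},\qquad\epsilon_t\sim N\big(0,(1-\rho^2)I\big).\tag{4}
$$
It is regular, with $\Gamma(0)=I$ and $\mathcal R_{\rm opt}=1-\rho^2$.

The risk of a channel-independent filter depends only on $\operatorname{tr}\Gamma(i)/d=\rho^{|i|}\mathbf 1\{d\text{ divides }i\}$. This is the autocovariance of a scalar autoregression with innovation variance $1-\rho^{2d}$. Hence $\mathcal R_{\rm CI}\ge1-\rho^{2d}$, and Theorems 3.2 and 4.2 give the following.

**Corollary 4.5 (The Threshold).** Fix $\rho\in(0,1)$, $\delta>0$ and $a\ge2$. Let $d\to\infty$ with $C_0d\le T\le d^a$. Consider any-variate transformers on (4) with sensitivity at most $C_0$ and range at most $d^a$. With probability at least $1-e^{-d}$ over $U$:

1. if $L,D\ge C_0$ and $WLD^2\ge C_0d$, some such transformer has risk at most $1-\rho^2+\delta$;
2. if $WLD^2=o(d/\log d)$, every such transformer has risk at least $1-o(1)$.

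The zero forecast has risk 1. By Theorem 3.1, a single encoder of constant size attains the risk in the first case for all $d$, after enlarging $C_0$.

## 5. Conclusion

An any-variate transformer of fixed size can use arbitrarily many covariates, provided that it rereads its context in light of the newest observation. A decoder of bounded sensitivity must instead have $LD^2$ nearly linear in the number of variates. Between these extremes, the product $WLD^2$ decides whether a model can reach the optimal forecast or is confined to a channel-independent filter.

**Limitations.** The lower bound depends on the sensitivity. We do not know whether this dependence can be removed for the concrete architecture at bounded precision. A logarithmic gap remains between the two bounds. We treat Gaussian data, one-step forecasts and one value per token. The upper bounds are existence results, and their position vectors contain scalars that depend on $d$ and $T$. Finally, large deployed decoders have $LD^2>d$ on common benchmarks. Our theorems describe how size must scale and do not explain any particular benchmark result.

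---

# SUPPLEMENTARY MATERIAL

## A. Table of Notations

| Symbol | Description |
|---|---|
| $d,\ T,\ N=dT$ | Numbers of variates, time steps and tokens |
| $W,\ L,\ D$ | Window, depth and width |
| $p,\ \kappa,\ \rho,\ \beta$ | Lag and regularity constants |
| $J_t$ | Jacobian of the forecast with respect to $x_t$ |
| $\Lambda,\ B,\ \zeta$ | Sensitivity, range, and $\log(dTLDB)$ |
| $f_K,\ f_{\rm CI}$ | Gradient descent forecast and best channel-independent filter |

## B. Related Works

**Time Series Foundation Models.** The closest work is Wu et al. (2025), who analyze MOIRAI with ReLU attention and one target variate. They prove approximation and generalization bounds but no lower bounds. Theorem 3.1 removes the dependence of their width on $d$ and $T$ for regular processes, uses softmax, and forecasts all variates.

Attention along two axes has also been analyzed for single location regression (Pantea and Dieuleveut, 2026) and for sparse tabular priors (Zhao et al., 2026). The empirical strength of channel-independent models was documented by Zeng et al. (2023) and Nie et al. (2023). Moirai 2.0 (Liu et al., 2025) replaces the encoder by a decoder, partly for the benefits of caching, and treats variates independently.

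**In-Context Learning.** Implementing gradient descent by attention goes back to von Oswald et al. (2023) and Bai et al. (2023). The recursion (2) is Richardson iteration, which Yan et al. (2026) use for kernel regression. Addressing tokens by position and linearizing softmax at small scores are known devices; see von Oswald et al. (2023) and Giannou et al. (2023). Our constructions add the distribution of this computation over any-variate tokens.

**Lower Bounds for Decoders.** Ding et al. (2024) show that a specific linear-attention construction is suboptimal under a causal mask. Chen, Peng and Wu (2024) prove an unconditional encoder–decoder separation at finite precision, for a function composition task. On $N$ tokens, their lower bound on width times precision is $N^{2^{-4L}}$, and it applies up to depth about $\log\log N$. Their method limits communication between a short suffix and the earlier context. That bottleneck is absent here, since the last $d$ tokens can send all of $x_T$ to the past. Our bound requires control of the sensitivity, but it applies at every depth and is tight up to a logarithm.

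The proof draws on three older ideas. Linearizing a circuit that computes a linear map exactly, and then counting dimensions, is classical (Bürgisser et al., 1997). Covering numbers of polynomial images can be bounded independently of the coefficients; see Warren (1968) and Zhang and Kileel (2023). Trade-offs between size and smoothness appear in the law of robustness of Bubeck and Sellke (2021). Their bound counts the weights of a model, whereas our class has no bound on the number of weights.

## C. Additional Theoretical Background

**Lemma C.1 (Warren, 1968; Goldberg and Jerrum, 1995).** A list of $m$ real polynomials of degree at most $\Delta\ge1$ in $\nu$ variables realizes at most $(8e\Delta m)^\nu$ sign vectors in $\{-,0,+\}^m$.

The cited bound is $(8e\Delta m/\nu)^\nu$ for $m\ge\nu$. For $m<\nu$, the trivial bound $3^m$ suffices.

**Lemma C.2 (Meckes, 2019, Theorem 5.17).** Let $F:SO(d)\to\mathbb R$ be $b$-Lipschitz in Frobenius norm, and let $U$ be uniform. Then
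$$
\mathbb P\big(|F(U)-\mathbb EF(U)|\ge y\big)\le2\exp\big(-(d-2)y^2/(24b^2)\big).
$$

**Lemma C.3 (Gaussian integration by parts).** Let $(e,x_1,\dots,x_T)$ be centered jointly Gaussian vectors in $\mathbb R^d$, with $x_{1:T}$ nondegenerate. If $f$ is $C^1$ with square-integrable derivative, then $f$ is square-integrable and
$$
\mathbb E\langle e,f\rangle=\sum_{t=1}^T\big\langle\mathbb E[ex_t^\top],\mathbb EJ_t\big\rangle .
$$

**Lemma C.4 (Laurent and Massart, 2000, Lemma 1).** Let $\xi\sim N(0,V)$ in $\mathbb R^n$ with $\|V\|\le b$. With probability at least $1-2e^{-y}$, we have $\big|\|\xi\|^2-\operatorname{tr}V\big|\le2b(\sqrt{ny}+y)$.

## D. Proofs

Appendices D.1–D.4 prove the upper bounds. Appendices D.5–D.7 prove the lower bounds and can be read independently.

### D.1 Risk of Gradient Descent

**Lemma D.1.** On a regular $\mathtt{AR}_d(p)$ process with $d\le n\le T-p$, the forecaster $f_K$ has sensitivity at most $C_K$, and
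$$
\mathcal R(f_K)-\mathcal R_{\rm opt}\le Ce^{-K/C}+C_K\,d/n .
$$

*Proof.* Let $A=(A_1,\dots,A_p)$, $\Sigma=\mathbb E\hat\Sigma$ and $H=\mathbb E\hat H$. Then $H=A\Sigma$, $\kappa^{-1}I\preceq\Sigma\preceq\beta I$ and $\|A\|\le\kappa\beta$. For any forecaster $f$,
$$
\mathcal R(f)-\mathcal R_{\rm opt}=\tfrac1d\,\mathbb E\|f-Az_T\|^2.\tag{5}
$$
Replacing $(\hat H,\hat\Sigma)$ by $(H,\Sigma)$ in $\hat A_K$ gives $\bar A_K=A\big(I-(I-\Sigma/\beta)^K\big)$. Hence $\|\bar A_K-A\|\le\kappa\beta e^{-K/(\kappa\beta)}$.

Put $\xi_t=(x_t;z_{t-1})$ and $\hat S=n^{-1}\sum_{t=T-n+1}^T\xi_t\xi_t^\top$. Both $\hat\Sigma$ and $\hat H$ are blocks of $\hat S$. For a unit vector $u=(u_0;\dots;u_p)$, the linear map $x_{1:T}\mapsto(\langle u,\xi_t\rangle)_t$ has norm at most $\sum_i\|u_i\|\le\sqrt{p+1}$. Its output therefore has covariance at most $(p+1)\beta I$.

Apply Lemma C.4 to each point of a $1/4$-net of the unit sphere, of size at most $9^{(p+1)d}$. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net. Integrating the tail and using $n\ge d$, we get, for every $m\ge1$,
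$$
\big(\mathbb E\|\hat S-\mathbb E\hat S\|^m\big)^{1/m}\le C_m\sqrt{d/n}.
$$
The matrix $\hat A_K$ is a fixed polynomial in blocks of $\hat S$, so $(\mathbb E\|\hat A_K-\bar A_K\|^4)^{1/4}\le C_K\sqrt{d/n}$. Also $(\mathbb E\|\xi_t\|^m)^{1/m}\le C_m\sqrt d$, and the same holds for $z_T$. The risk bound follows from (5) and Cauchy–Schwarz.

Moving $x_t$ at unit speed moves $z_T$ at speed at most 1. It moves $\hat S$ at speed at most $\frac2n\sum_{i=0}^p\|\xi_{t+i}\|$ in operator norm. Thus
$$
\|J_t\|\le C_K(1+\|\hat S\|)^K\Big(1+\frac{\|z_T\|}{n}\sum_{i=0}^p\|\xi_{t+i}\|\Big).
$$
By Hölder's inequality, $\mathbb E\|J_t\|^2\le C_K$. Finally, $\|J_t\|_F^2\le d\|J_t\|^2$. ∎

### D.2 Programs and Their Simulation

We describe the constructions as *programs*. Each token has read-only position entries, including the constant 1, and writable data registers. All tokens execute the same steps, which are of three kinds.

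- **Local step.** In a program of width $D_0$, add to the registers a sum of at most $2D_0$ terms. Each term is a fixed vector times a product of two linear forms in $h_a$. This covers linear maps, clearing registers, coordinatewise products and inner products.

- **Averaging step.** Each token has an integer *address* $\mathrm{ad}_a$ and an integer *label* $\mathrm{lb}_a$. The numbers $\mathrm{ad}_a$, $\mathrm{lb}_a$ and $\mathrm{lb}_a^2$ are linear functions of its position entries. Among the tokens seen by $a$, let $S_a$ consist of those whose label is nearest to $\mathrm{ad}_a$. Token $a$ receives the mean $\bar v$ of $v_b$ over $S_a$. Optionally, tokens of its own variate are counted twice.

- **Covariance step.** With $S_a$ as above, token $a$ receives $|S_a|^{-1}\sum_{b\in S_a}(v_b-\bar v)\langle q_a,k_b\rangle$.

Here $q,k,v$ are linear in the state, and a received vector is added to designated registers.

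**Lemma D.2 (Simulation).** Suppose that a program of width $D_0$ with $L_0$ steps computes $f_K$. Let $R\ge2ND_0$ bound its coefficients, its position entries, and all its registers on inputs in $[-2N,2N]^N$. Then there is an any-variate transformer $f$ with the same window, width $O(D_0)$ and depth $L_0+1$ such that, on every regular process, $f$ has range at most $CL_0\log R$ and
$$
\mathbb E\|f-f_K\|^2+\mathbb E\|\nabla f-\nabla f_K\|_F^2\le C_K/N .
$$
If there is no covariance step, the weights depend only on the coefficients of the program. Position vectors that are independent of the variate remain so.

*Proof.* **Single steps.** Since $\mathrm{SiLU}(y)-\mathrm{SiLU}(-y)=y$, two hidden units compute a product exactly. Local steps are therefore exact.

Let $\eta>0$ be small and put $\gamma=2\log(1/\eta)$. Append to the position vector the number $N$ and a copy of the position entries multiplied by $\gamma$. For an averaging step, use the score
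$$
\gamma\,(2\,\mathrm{ad}_a\mathrm{lb}_b-\mathrm{lb}_b^2)=\gamma\,\mathrm{ad}_a^2-\gamma\,(\mathrm{ad}_a-\mathrm{lb}_b)^2 .
$$
Take $u^2=0$, and take $u^1=\log2$ for double counting and $u^1=0$ otherwise. The displayed score is constant on $S_a$ and smaller by at least $\gamma$ on the other visible tokens. The attention weights do not depend on the data, and their mass outside $S_a$ is at most $2N\eta^2$.

For a covariance step, use two such heads and add $\eta\langle q_a,k_b\rangle$ to the score of the first. Restricted to $S_a$, the first head has the Taylor expansion
$$
\bar v+\frac{\eta}{|S_a|}\sum_{b\in S_a}(v_b-\bar v)\langle q_a,k_b\rangle+O(\eta^2).
$$
The output matrix subtracts the second head and divides by $\eta$.

Consider states whose registers are bounded by $R+1$, and suppose that $\eta\le R^{-C}$. Then $|\eta\langle q_a,k_b\rangle|\le1$, so the softmax denominators, after removing the common positional score, are bounded below. The Taylor remainder, the contribution from outside $S_a$, and their first derivatives in the registers are all at most $\eta^2R^C$. Each simulated step thus differs from the ideal step by at most $\eta R^C$, in value and in first derivative.

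**Composition.** On the same convex set of states, each ideal step is a polynomial of degree at most three, with first and second derivatives bounded by $R^C$. By induction and the chain rule, the errors in the state and in its Jacobian after $\ell$ steps are at most $\eta R^{C\ell}$, as long as this is at most 1. Choose $\eta=R^{-C'L_0}$ with $C'$ large. The simulated output $F$ and its first partial derivatives are then within $N^{-2}$ of those of $f_K$ on $[-2N,2N]^N$.

**Large inputs.** One initial MLP replaces each input $y$ by
$$
\chi(y)=\mathrm{SiLU}(y+N)-\mathrm{SiLU}(y-N)-N .
$$
Let $f=F\circ\chi$. Since $|\chi|\le2N$ and $|\chi'|\le3$ everywhere, it remains to compare $f_K\circ\chi$ with $f_K$.

For $|y|\le N/2$, we have $|\chi(y)-y|+|\chi'(y)-1|\le CNe^{-N/2}$. The probability that some input exceeds $N/2$ in absolute value is at most $2Ne^{-N^2/(8\kappa)}$. The polynomial $f_K$ and its first two derivatives are bounded by $(N(1+\|x\|_\infty))^{C_K}$. Splitting on this event and applying Cauchy–Schwarz gives the stated error.

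Finally, by Markov's inequality, $\|x_{1:T}\|^2\le\kappa Nd$ with probability at least $1-1/d$. On that event, every quantity in the definition of the range is at most $R^C/\eta$. ∎

### D.3 Proof of Theorem 3.1

Take $n=T-p$. The position entries of token $(j,t)$ are $1,t,t^2,d,T$ and $\mathbf 1\{t>p\}/n$. We use two operations.

**Summing across variates.** Use the time as both address and label, average, and multiply by $d$. Token $(j,t)$ obtains $\sum_{j'}v_{(j',t)}$.

**Reading one's own variate.** Let $S_a=[d]\times\mathcal T$, where $\mathcal T$ is either a single time or all of $[T]$. The first case uses the time as label, and the second uses constant labels. Let $m_0$ be the plain average and $m_1$ the average with double counting. Then
$$
|\mathcal T|\big((d+1)m_1-dm_0\big)=\sum_{t'\in\mathcal T}v_{(j,t')} .
$$

Using the second operation $O(p)$ times, each token $(j,t)$ reads $x^j_T,\dots,x^j_{T-p+1}$. If $t>p$, it also reads $x^j_{t-1},\dots,x^j_{t-p}$.

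Every token of variate $j$ keeps the $p$ coordinates $y^{j,1},\dots,y^{j,p}$ of the current iterate in (2). One iteration runs as follows.

1. Token $(j,t)$ computes $\sum_{i=1}^px^j_{t-i}y^{j,i}$.
2. Summing across variates gives it $\langle z_{t-1},y\rangle$, for $t>p$.
3. It multiplies this number by $x^j_{t-i}\mathbf 1\{t>p\}/n$, for $i=0,\dots,p$.
4. Summing over its own variate gives $(\hat Hy)^j$ for $i=0$, and $(\hat\Sigma y)^{j,i}$ for $i\ge1$.

A local step then performs the update in (2). One further pass gives $f_K=\hat Hy_K$.

The program has width $O(p)$ and $O(p+K)$ steps, none of which is a covariance step. Its coefficients do not depend on $d$ or $T$, and we may take $R=N^{C_K}$. Since $n\ge T/(p+1)$, the theorem follows from Lemmas D.1 and D.2 and equation (5). ∎

### D.4 Proof of Theorem 3.2

We say that a vector $y\in\mathbb R^d$ is *stored* if token $(j,T)$ holds $y_j$ for each $j$.

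**Lemma D.3 (Block Multiplication).** Suppose that the entries of a $d\times d$ matrix $M$ are held in one register of $d^2$ prescribed distinct tokens, and that $y$ is stored. For each $r\in[d]$, there is a program of width $O(r)$, with $O(1+d/(Wr^2))$ steps, that stores $My$.

*Proof.* A token in the last $W$ time steps sees all tokens. If its address is the label of a class $S$, it can obtain either of
$$
\sum_{b\in S}v_b,\qquad\sum_{b\in S}\langle q_a,k_b\rangle v_b\tag{6}
$$
in $O(1)$ steps. To turn means into sums, each $b$ first multiplies its value by $|S|$, which is one of its position entries. The mean of $\langle q_a,k_b\rangle v_b$ equals the output of a covariance step plus $\langle q_a,\bar k\rangle\bar v$, and averaging steps supply $\bar k$ and $\bar v$.

Split $[d]$ into $g=\lceil d/r\rceil$ groups of at most $r$ indices. Let $I(j)$ be the group of $j$, and let $e(j)\in\mathbb R^r$ be the basis vector marking its place in that group. Put $w=\min\{g,\lfloor Wd/g\rfloor\}\ge1$. Designate $gw$ of the $Wd$ window tokens as *workers*, indexed by $(I,i)\in[g]\times[w]$.

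In round $\ell=0,\dots,\lceil g/w\rceil-1$, worker $(I,i)$ sets $I'=i+\ell w$ and performs two operations. In each operation, tokens without an assigned label have label 0.

1. Token $(j,T)$ has label $I(j)$ and value $y_je(j)$. With address $I'$, the worker obtains the block $y_{I'}$ from the first sum in (6).
2. The token holding $M_{jj'}$ has label $(I(j)-1)g+I(j')$, key $e(j')$ and value $M_{jj'}e(j)$. With address $(I-1)g+I'$ and query $y_{I'}$, the worker obtains $M_{II'}y_{I'}$ from the second sum in (6). It adds this to an accumulator.

Results at other tokens are discarded by multiplying with a positional flag. A second flag handles workers with $I'>g$, which can occur only in the last round.

At the end, worker $(I,i)$ takes label $I$. Token $(j,T)$ sums the accumulators with label $I(j)$ and takes the inner product with $e(j)$. This gives $(My)_j$.

The labels are the same in every round, and the addresses change only by constants. Hence $O(r)$ position entries and registers suffice. Since $\lfloor Wd/g\rfloor\ge Wd/(2g)$ and $g\le2d/r$, there are at most $2+8d/(Wr^2)$ rounds. ∎

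*Proof of Theorem 3.2.* Choose $K$, and then an integer $c$, so that Lemma D.1 with $n=cd$ gives excess risk at most $\delta/4$. Take $C_0\ge c+p$, so that $n\le T-p$.

Label token $(j,t)$ by $(t-1)d+j$. In $p$ averaging steps, each token with $t>p$ reads $x^j_{t-1},\dots,x^j_{t-p}$. These reads look backward, so every window allows them. In particular, the blocks of $z_T$ are now stored.

Split the last $n$ times into $c$ intervals of length $d$. Let $X_{m,i}$ be the $d\times d$ matrix with columns $x_{t-i}$, where $t$ runs over the $m$-th interval and $0\le i\le p$. Its entries are held by distinct tokens. Every $d\times d$ block of $\hat\Sigma$ or $\hat H$ has the form
$$
n^{-1}\sum_{m=1}^cX_{m,i}X_{m,i'}^\top .
$$
Thus (2) consists of a bounded number of applications of Lemma D.3 and of linear combinations of stored vectors.

Within one application, scratch registers are recomputed in each round, and accumulators grow only by addition. All registers are therefore bounded by a fixed power of $N$ on inputs in $[-2N,2N]^N$. By Lemma D.2, there is a constant $C_1=C_1(p,\kappa,\rho,\delta)$ and a transformer with
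$$
\text{width}\le C_1r,\qquad\text{depth}\le C_1\Big(1+\frac d{Wr^2}\Big),\qquad\Lambda\le C_1,\qquad B\le C_1d\log N .
$$
By (5), its excess risk is at most $\delta/2+C_1/N$. This is at most $\delta$ once $C_0$ is large.

Take $r=\min\{d,\lfloor D/C_1\rfloor\}$. If $r=d$, the depth is at most $2C_1$. Otherwise $r\ge D/(2C_1)$, and the depth is at most $C_1+4C_1^3L/C_0$. Both are at most $L$ for large $C_0$. Pad with zero coordinates and identity layers. ∎

### D.5 Proof of Lemma 4.1

Call the $sd$ tokens of the last $s$ time steps *live*. Since $W\le s$, the other tokens see no live token. Their states do not depend on $x_t$ in any layer.

**Step 1: Eliminating the cache.** A dot denotes the derivative along a perturbation of $x_t$. Fix a head and a live token $a$. Differentiating the softmax gives
$$
\dot o_a=\sum_bP_{ab}\Big[\dot v_b+(v_b-o_a)\big(\langle\dot q_a,k_b\rangle+\langle q_a,\dot k_b\rangle\big)\Big],
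$$
where $b$ ranges over the tokens available to $a$ in this head. We have $\dot k_b=\dot v_b=0$ unless $b$ is live. Hence
$$
\dot o_a=G_a\dot q_a+\sum_{b\text{ live}}P_{ab}\Big[\dot v_b+(v_b-o_a)\langle q_a,\dot k_b\rangle\Big],
\qquad G_a=\sum_bP_{ab}(v_b-o_a)k_b^\top.\tag{7}
$$
The cache enters (7) only through $G_a$, $o_a$ and the normalizer $\lambda_a$. The entries of $o_a$ are at most $e^B$ in absolute value, and those of $G_a$ are at most $2e^{2B}$.

Collect the following numbers in a vector $\theta$:

- $q_a,k_a,v_a,o_a,\lambda_a$ and $G_a$, for every layer, head and live token;
- the Jacobians of $\Phi_{\ell,a}$ and $\Psi_{\ell,a}$, for every layer and live token;
- the biases of all heads;
- the scalar $(1+\|J_t\|_F)^{-1}$.

The head dimensions sum to at most $D$, so $\theta$ has at most $\nu=14\,sdLD^2$ coordinates. We treat these as free variables, which can only enlarge the set to be covered.

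The remaining data are $W$, $t$, and the dimensions and restrictions of the heads. We call these the *layout*. There are at most $T^26^{DL}$ layouts.

Fix a layout. By (7) and the chain rule,
$$
\frac{J_t}{1+\|J_t\|_F}=F(\theta,P),
$$
where $F$ is a fixed matrix-valued polynomial of degree at most $5L+1$. Here $P$ lists the attention weights between live tokens in all layers and heads. There are at most $(sd)^2DL$ of them, and each has the form
$$
P_{ab}=e^{\omega_{ab}},\qquad\omega_{ab}=\langle q_a,k_b\rangle+u_{ab}-\lambda_a .
$$
Each $\omega_{ab}$ is a quadratic polynomial in $\theta$, and $\omega_{ab}\le0$ at the actual value of $\theta$.

**Step 2: Removing the exponential.** Let $R=(2sdDe^B)^C$, with $C$ a large absolute constant. Keep $\theta$ at its actual value, and allow the $P_{ab}$ to vary in $[-2,2]$. By (7), each layer acts on the derivatives of the live states by a linear map of $\ell_\infty$ operator norm at most $R$. This map is affine in the attention weights of that layer. It changes by at most $R\varepsilon$ when each weight changes by at most $\varepsilon$. Telescoping over the layers gives
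$$
\|F(\theta,P)-F(\theta,P')\|_F\le dLR^L\max|P_{ab}-P'_{ab}| .
$$

Put $\tau=\lceil\log(2d^2LR^L)\rceil$, so that $\log\tau\le C\zeta$. Define
$$
P'_{ab}=\begin{cases}0,&\omega_{ab}<-\tau,\\[2pt] \sum_{i=0}^{8\tau}\omega_{ab}^i/i!,&\omega_{ab}\ge-\tau.\end{cases}
$$
On $[-\tau,0]$, the Taylor remainder is at most $\tau^{8\tau+1}/(8\tau+1)!\le(e/8)^{8\tau}\le e^{-\tau}$. Thus $|P_{ab}-P'_{ab}|\le e^{-\tau}$ in both cases, and
$$
\|F(\theta,P)-F(\theta,P')\|_F\le\frac1{2d}.
$$

**Step 3: Counting.** The choice of case for every weight is determined by the signs of the quadratics $\omega_{ab}+\tau$. By Lemma C.1, there are at most $e^{C\nu\zeta}$ such choices as $\theta$ ranges over all real vectors. For each choice, $\theta\mapsto F(\theta,P')$ is a fixed polynomial map $\tilde F$ of degree at most $16\tau(5L+1)$.

At the actual $\theta$, the entries of $\tilde F(\theta)$ lie in $[-2,2]$. Round each entry down to a multiple of $1/(2d^2)$. This moves the matrix by at most $1/(2d)$ in Frobenius norm. The result is determined by the signs of the polynomials $\tilde F_{jj'}-y$, where $y$ ranges over the grid points in $[-2,2]$. There are at most $9d^4$ such polynomials. By Lemma C.1, there are at most $e^{C\nu\zeta}$ possible results.

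Let $\mathcal N$ consist of all these rounded matrices of Frobenius norm at most 2, over all layouts and all choices of cases. Then $\log|\mathcal N|\le C\nu\zeta$. The two errors above add up to $1/d$. ∎

### D.6 Proof of Theorem 4.2

Call a random $d\times d$ matrix $Z$ *$\sigma$-spread* if $\|Z\|_F\le\sigma d$ always, and if for every fixed $M\ne0$ and $y>0$,
$$
\mathbb P\big(|\langle M,Z\rangle|\ge y\big)\le2\exp\Big(-\frac{y^2}{\sigma^2\|M\|_F^2}\Big).
$$

**Lemma D.4.** Let $Z$ be $\sigma$-spread. With probability at least $1-e^{-d}/T$ over $Z$, the following holds simultaneously for every input law, every generalized transformer, every $s$ with $W\le s\le T$, and every $t>T-s$:
$$
\tfrac1d\,\big|\langle Z,\mathbb EJ_t\rangle\big|\le C\sigma(1+\Lambda)\sqrt{sLD^2\zeta}.
$$

*Proof.* Fix $(s,L,D,B)$, and let $\mathcal N$ be the set from Lemma 4.1. For a large constant $C$, a union bound gives
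$$
\max_{M\in\mathcal N}|\langle M,Z\rangle|\le C\sigma\sqrt{sdLD^2\zeta},\tag{8}
$$
except with probability $e^{-4d\zeta}=(dTLDB)^{-4d}$. The sum of these probabilities over $s\le T$ and all positive integers $L,D,B$ is at most $e^{-d}/T$.

Assume that (8) holds for all these parameters. This event involves only $Z$, so the input law and the transformer may now be chosen depending on $Z$.

Let $\mathcal E$ be the set of inputs on which the range bound holds. On $\mathcal E$, Lemma 4.1 gives
$$
|\langle Z,J_t\rangle|\le(1+\|J_t\|_F)\Big(C\sigma\sqrt{sdLD^2\zeta}+\frac{\|Z\|_F}d\Big).
$$
Here $\|Z\|_F/d\le\sigma$ and $\mathbb E\|J_t\|_F\le\Lambda\sqrt d$. On the complement, Cauchy–Schwarz gives
$$
\mathbb E\big[|\langle Z,J_t\rangle|\mathbf 1_{\mathcal E^c}\big]\le\sigma d\cdot\Lambda\sqrt d\cdot\mathbb P(\mathcal E^c)^{1/2}\le\sigma d\Lambda .
$$
Add the two contributions and divide by $d$. ∎

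Let $e=x_{T+1}-f_{\rm CI}$ be the residual of the best filter. For $0\le i<T$, put $Z_i=\mathbb E[e\,x_{T-i}^\top]$.

**Lemma D.5.** For a regular process, $\operatorname{tr}Z_i=0$ and $\|Z_i\|\le C\exp(-\mu i)$, where $\mu>0$ depends only on $\kappa$ and $\rho$.

*Proof.* The equations $\operatorname{tr}Z_i=0$ are the normal equations for the coefficients $c=(c_0,\dots,c_{T-1})$ of $f_{\rm CI}$. With $\gamma(i)=\operatorname{tr}\Gamma(i)/d$, they read $Mc=b$, where $M_{ii'}=\gamma(i-i')$ and $b_i=\gamma(i+1)$. The matrix $M$ is an average of principal submatrices of $\operatorname{Cov}(x_{1:T})$, so $M\succeq\kappa^{-1}I$.

We use the standard exponential weighting argument. Let $E=\operatorname{diag}(\exp(\mu i))$. Choose $\mu>0$ so small that $\rho\exp(\mu)<1$ and
$$
\|EME^{-1}-M\|\le\sum_{l\in\mathbb Z}\kappa\rho^{|l|}\,|\exp(\mu l)-1|\le\frac1{2\kappa}.
$$
Then $\|Ec\|\le2\kappa\|Eb\|\le C$, so $|c_i|\le C\exp(-\mu i)$. Now
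$$
Z_i=\Gamma(i+1)-\sum_{i'}c_{i'}\Gamma(i-i').
$$
The claim follows from $\exp(-\mu i')\le\exp(-\mu i)\exp(\mu|i-i'|)$ and $\rho\exp(\mu)<1$. ∎

*Proof of Theorem 4.2.* The traces $\gamma(i)$ are invariant under rotation, so the coefficients of $f_{\rm CI}$ do not depend on $U$. Hence $Z_i=U\tilde Z_iU^\top$, where $\tilde Z_i$ is the deterministic matrix associated with $(\tilde x_t)$.

Fix $M$. The function $U\mapsto\langle M,U\tilde Z_iU^\top\rangle$ is $2\|\tilde Z_i\|\|M\|_F$-Lipschitz. Its mean is zero. Indeed, the mean of $U\tilde Z_iU^\top$ commutes with $SO(d)$, so for $d\ge3$ it is a multiple of the identity, and its trace vanishes by Lemma D.5.

By Lemma C.2 and the bound $\|Z_i\|_F\le\sqrt d\,\|\tilde Z_i\|$, each nonzero $Z_i$ is $\sigma_i$-spread with
$$
\sigma_i=17\|\tilde Z_i\|/\sqrt d\le C\exp(-\mu i)/\sqrt d .
$$
With probability at least $1-e^{-d}$, the conclusion of Lemma D.4 holds for all $T$ matrices. Fix such a $U$.

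The normal equations give $\mathbb E\langle e,f_{\rm CI}\rangle=0$. Expanding $\|e-(f-f_{\rm CI})\|^2$ and applying Lemma C.3, we obtain
$$
\mathcal R(f)-\mathcal R_{\rm CI}-\tfrac1d\,\mathbb E\|f-f_{\rm CI}\|^2
=-\frac2d\,\mathbb E\langle e,f\rangle
=-\frac2d\sum_{i=0}^{T-1}\langle Z_i,\mathbb EJ_{T-i}\rangle .
$$
Apply Lemma D.4 to the $i$-th term with $s=\max\{W,i+1\}\le W(i+1)$. The absolute value of the right side is at most
$$
C(1+\Lambda)\sqrt{\frac{WLD^2\zeta}{d}}\;\sum_{i\ge0}\sqrt{i+1}\,\exp(-\mu i).
$$
The series converges, which proves (3). ∎

### D.7 Proof of Proposition 4.4

By Hoeffding's inequality, $A_1$ is $\sqrt2\,\alpha$-spread. Fix $A_1$ for which the conclusion of Lemma D.4 holds, and let $f^\star=\sum_iA_ix_{T+1-i}$ be the optimal forecast. The inequality $\|a\|^2\ge2\langle a,b\rangle-\|b\|^2$ gives
$$
d\big(\mathcal R(f)-\mathcal R_{\rm opt}\big)=\mathbb E\|f^\star-f\|^2\ge2\,\mathbb E\langle f^\star-f,A_1\epsilon_T\rangle-\|A_1\|_F^2 .
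$$
For $t\le T$, we have $\mathbb E[A_1\epsilon_Tx_t^\top]=A_1\mathbf 1\{t=T\}$. By Lemma C.3, the right side equals
$$
\|A_1\|_F^2-2\langle A_1,\mathbb EJ_T\rangle .
$$
Lemma D.4 with $s=W$ and $t=T$ completes the proof. ∎
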